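# Inductive Inference of Expressions modulo a Fixed Power of Two without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown expression with $k$ variables and $l$ operations can be inferred from input/output examples by trying $k^{\Theta(l)}$ candidates. We make the exponent $o(l)$ for expressions built from $+,-,\times$ and constants modulo a fixed power of two. The modulus 2 covers all Boolean formulas with binary connectives. Our algorithm is deterministic and receives the examples in any order. Its number of errors and its time per example are $k^{O(D)}$, where $D=l/2^{\Omega((\log l)^{1/6})}$ and $l$ counts only multiplications. Its hypotheses are Boolean expressions in the input bits and may be much larger than the unknown expression. The proof rests on a new property of formulas with binary connectives: every nonempty set of inputs has a nonempty part, cut out by a polynomial of degree $O(D)$ over $GF(2)$, on which the formula is constant. This degree cannot be reduced to $l^{1-\varepsilon}$. The property also implies that such formulas for the majority of $k$ bits have size at least $k\cdot 2^{\Omega((\log k)^{1/6})}$.

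## 1 Introduction

The usual way to infer an expression from input/output examples is to look for a short expression that fits them. With $k$ variables and $l$ binary operations there are more than $k^l$ candidates, so the method is limited by the cost of the search.

Bārzdiņš, Bārzdiņš, Apsītis and Sarkans [3] asked how this search can be avoided for arithmetic expressions over a finite set of numbers. Their algorithm merges expressions that have equal values on the examples. It is very efficient for one example, but its time bound is exponential in the number of examples. With the $\Theta(l\log k)$ examples that Occam's razor calls for, the bound is again $k^{\Theta(l)}$.

Under cryptographic assumptions, polynomial time is impossible even over a two-element domain and with unrestricted hypotheses [11]; see [5] for a classification by signature. This leaves the question whether the exponent has to be linear in $l$.

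For formulas over $\wedge,\vee,\neg$ it does not. They are approximated by real polynomials of degree $O(\sqrt l)$, and so they are learnable in time $k^{O(\sqrt l)}$ [13]. That method fails for long sums modulo 2. Interpolation over $GF(2)$ handles long sums but fails for long products. Both methods need degree $r$ already for

$$x_1x_2\cdots x_r\oplus x_{r+1}\oplus\cdots\oplus x_{2r}. \tag{1}$$

In [10], formulas over $\wedge,\vee,\neg$ of subquadratic size with parities at the leaves are learned in time $2^{O(k/\log k)}$. For formulas with arbitrary binary connectives, up to a fixed polynomial size, savings over the trivial time $2^k$ were obtained in [15]. For arbitrary binary connectives we know of no earlier distribution-free bound $k^{o(l)}$, nor of a bound $2^{o(k)}$ for formulas of linear size.

This paper proves both bounds and extends the first to arithmetic modulo any fixed power of two. The algorithm does not recover a shortest expression. It builds a larger hypothesis that provably predicts well.

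The algorithm is the nested-difference method of [9], applied to vectors of monomials. What is new is the theorem that monomials of degree $o(l)$ suffice. Polynomials whose nonvanishing determines the value of a function are known in cryptanalysis as annihilators [2] [6] and in circuit complexity as certifying polynomials [12]. We require such a polynomial on every subset of the inputs, as in the learning of decision lists [14]. This stronger requirement allows an induction that repeatedly halves the ratio of degree to formula size.

The same theorem gives a lower bound of $k\cdot2^{\Omega((\log k)^{1/6})}$ for the majority function over all binary connectives. The best earlier bound known to us is $\Omega(k\log k)$, due to Fischer, Meyer and Paterson [8]. This consequence and a limit of the method are proved at the end of the paper.

## 2 Definitions and notations

Logarithms are to the base 2, and $k,l\ge2$. The algebra $\mathcal K_b$ has the domain $\{0,\dots,2^b-1\}$, the operations $+,-,\times$ modulo $2^b$, and all constants. We consider terms in the variables $x_1,\dots,x_k$. The *size* of a term is its number of symbols. Its *weight* is its number of symbols $\times$.

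Every binary Boolean connective is affine or has the form $(x\oplus\alpha)(y\oplus\beta)\oplus\gamma$. Hence a formula with $l$ binary connectives and any number of negations is equivalent to a term of weight at most $l$ over $\mathcal K_1$.

A term of weight $l$ has a *normal form*: an equivalent binary tree over $+,\times$ with at most $2l+1$ leaves, each an affine function. Indeed, write the term as $\lambda+\sum_{i=1}^pA_iB_i$, where $\lambda$ is affine and the $2p$ factors have total weight $l-p$. Induction gives at most $1+2(l-p)+2p$ leaves.

A *prediction algorithm* keeps a hypothesis about an unknown term $t$. In each step it receives an arbitrary input $x$, outputs the value of its hypothesis, and is told $t(x)$. After an error it may change the hypothesis. We say that it predicts $t$ with *$E$ errors* and *step time $T$* if on every input sequence it errs at most $E$ times and spends time at most $T$ on each step.

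Such an algorithm fits any set $Q$ of examples of $t$ in time $O((E+1)|Q|T)$, by cycling through $Q$. By the standard conversion [1], it also learns $t$ under any input distribution, with error $\varepsilon$ and confidence $1-\delta$, in time polynomial in $E,T,1/\varepsilon,\log(1/\delta)$.

The *degree* of a Boolean function is the degree of its multilinear polynomial over $GF(2)$. Constants have degree 0. Let $X$ be a nonempty set of Boolean inputs. A *slice of $X$ of cost $d$* is a **nonempty** set

$$\{x\in X: P(x)=1\},\qquad \deg P\le d .$$

The set $X$ is a slice of itself of cost 0. A slice of a slice is a slice, and the costs add, since the polynomials are multiplied. An identity that holds on a slice holds on all later slices.

To *fix* a function means to pass to a slice on which it is constant. By $\kappa(g)$ we denote the least $d$ such that $g$ can be fixed at cost $d$ in **every** nonempty $X$. Two facts will be used throughout.

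**F1.** $\kappa(g)\le\deg g$. Take $P=g$ or $P=1\oplus g$.

**F2.** A disjunction or conjunction of any number of functions of degree at most $d$ has $\kappa\le d$. For a disjunction, if some member equals 1 somewhere in $X$, take it as $P$. Otherwise the disjunction is already 0 on $X$. Conjunctions are dual.

*Example.* The function (1) has $\kappa\le2$. Its product is fixed at cost 1 by F2, and then the remaining sum is fixed at cost 1 by F1.

## 3 Inference over one bit

**Theorem 1.** *There are a constant $c>0$ and a deterministic algorithm which, given $k$ and $l$, predicts any term of weight at most $l$ over $\mathcal K_1$ with $M^2$ errors and step time $M^{O(1)}$, where*

$$M=\sum_{i\le D}\binom ki,\qquad D=O\!\left(l\cdot2^{-c(\log l)^{1/6}}\right).$$

*Its hypotheses are terms over $\mathcal K_1$ of size $M^{O(1)}$.*

*Proof.* In Sections 3.1 and 3.2 we show that the unknown term has $\kappa\le D$. Section 3.3 turns this into an algorithm.

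The same argument is needed twice, first for disjunction and then for addition modulo 2. Let $\boxplus$ denote one of the operations $\vee,\oplus$. In both cases multiplication distributes over $\boxplus$.

A *$\boxplus$-formula* is a binary tree whose inner nodes are marked by $\boxplus$ or $\times$ and whose leaves carry arbitrary Boolean functions. Its *mass* $\|G\|$ is the sum of the degrees of its leaves. Clearly $\deg G\le\|G\|$. A *frame* $\Phi(z_1,\dots,z_p)$ is a tree of the same kind whose leaves are constants and placeholders $z_1,\dots,z_p$, each placeholder occurring exactly once.

A function has *width at most $d$ on $X$* if it coincides on $X$ with a $\boxplus$-sum of functions of degree at most $d$. By F1 or F2, it can then be fixed in $X$ at cost $d$. The width of $g\boxplus g'$ is at most the maximum of the two widths. By distributivity, the width of $gg'$ is at most their sum.

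### 3.1 Removal of small subformulas

**Lemma 2.** *Let $g_1,\dots,g_n$ have degree at most $d$, and let*

$$H(z)=g_1\circ_1(g_2\circ_2(\cdots(g_n\circ_n z)\cdots)),\qquad \circ_i\in\{\boxplus,\times\}.$$

*Every nonempty $X$ has a slice of cost $2d$ on which $H(z)=\alpha z\boxplus\beta$ for both values of $z$, with constants $\alpha,\beta$.*

*Proof.* Call $g_i$ a factor if $\circ_i=\times$, and a summand otherwise. Suppose that all factors are identically 1 on $X$. Then $H(z)$ is the $\boxplus$-sum of $z$ and the summands. We fix the sum of the summands at cost $d$.

Otherwise let $g_i$ be the first factor that vanishes somewhere in $X$. Pass to the slice $g_i=0$ at cost $d$. All earlier factors are 1, so on this slice $H(z)$ is the sum of the summands preceding $g_i$. We fix that sum at cost $d$. □

**Lemma 3.** *Let $K\ge2$ and $R\ge1$ be integers. Let $G$ be a $\boxplus$-formula of mass $m$ whose leaves have degree at most $T$, where $0<T<m$. Suppose that $\kappa(G')\le\omega\|G'\|$ for every subformula $G'$ with mass in $(TK^{-R},T]$. Then every nonempty $X$ has a slice of cost*

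$$\frac{\omega m}{R}+\frac{6m}{K}$$

*on which $G=\Phi(G_1,\dots,G_p)$, where $\Phi$ is a frame and the $G_i$ are disjoint subformulas of $G$ with masses in $(TK^{-R},T]$.*

*Proof.* All masses refer to the original formula. Call a node *heavy* if its subformula has mass greater than $T$. The root is heavy and no leaf is heavy. A *piece* is a subformula rooted at a non-heavy child of a heavy node. The pieces are disjoint and have total mass $m$.

Consider the $R$ intervals $(\tau/K,\tau]$ with $\tau=T,T/K,\dots,T/K^{R-1}$. For one of them, the pieces whose masses lie in it have total mass at most $m/R$. Fix these pieces one after another, at total cost $\omega m/R$, and replace them by constants. Every other piece is either *large*, of mass greater than $\tau$, or *small*, of mass at most $\tau/K$.

Let $\mathcal T$ be the tree formed by the heavy nodes and the roots of the large pieces. Its leaves are roots of disjoint subformulas of mass greater than $\tau$, so there are fewer than $m/\tau$ of them. Hence fewer than $2m/\tau$ nodes have zero or two children in $\mathcal T$. The nodes with one child in $\mathcal T$ form maximal chains, each ending directly above one of those nodes. Thus there are fewer than $2m/\tau$ chains.

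The other argument of a chain node is a small piece or a constant. Apply Lemma 2 to each chain with $d=\tau/K$, and replace the chain by $\alpha z\boxplus\beta$. The total cost is at most $4m/K$.

Finally, both arguments of a heavy leaf of $\mathcal T$ are small pieces or constants. Such a node can be fixed at cost $2\tau/K$ by F1, which gives at most $2m/K$ in total. What remains is a frame applied to the large pieces. □

### 3.2 Halving the cost

A *selection* in a frame is obtained by starting at the root and taking both children of every $\times$-node reached and one child of every $\boxplus$-node reached. Its *index set* $I$ consists of the indices of the placeholders reached. Selections have two properties.

**(a)** If each $g_i$ has width at most $d_i$ on $X$, then $\Phi(g_1,\dots,g_p)$ has width at most $\max_I\sum_{i\in I}d_i$ on $X$. This follows by induction from the rules for sums and products.

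**(b)** Replace the placeholders outside an index set $I$ by constants. Then every selected $\boxplus$-node has a constant as its unselected argument.

- If $\boxplus=\vee$, the frame becomes a constant or a conjunction of some $z_i$.
- If $\boxplus=\oplus$, it becomes a formula over conjunction, negation and constants. By De Morgan's laws, this is a $\vee$-formula whose leaves are constants and possibly negated $z_i$, each $z_i$ occurring at most once.

The next proof distinguishes whether some selection contains most of the mass. If none does, the width drops by (a). If one does, we pay the old price only for the mass outside it, and (b) leaves a formula of a simpler kind.

**Lemma 4.** *There is an integer constant $C\ge1$ with the following property. Let $j\ge0$ be an integer, let $u>0$, and let $G$ be a $\boxplus$-formula with leaves of degree at most $u$ and with mass $m\ge2^{Cj^6}u$. Then $\kappa(G)\le2^{-j}m$.*

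*Proof.* We construct numbers $S_j\ge1$, independent of $u$, such that the conclusion holds for $m\ge S_ju$. First all numbers $S_j^\vee$ for $\boxplus=\vee$ are constructed, and then the numbers $S_j^\oplus$. By F1 we can take $S_0=1$.

Suppose that $S_j$ is given. Put

$$\omega=2^{-j},\qquad h=3(j+3),\qquad R=16h,$$

and let $K=2^e$ be the least power of two with $K\ge112h/\omega$. Then

$$(3/4)^h\le\frac\omega8,\qquad \frac\omega R+\frac7K\le\frac{\omega}{8h}. \tag{2}$$

Put $L=K$ if $\boxplus=\vee$, and $L=KS_e^\vee$ if $\boxplus=\oplus$. Let $B=LK^R$.

*Claim.* Let $0\le a\le h$, and let $G$ have leaves of degree at most $u$ and mass $m\ge B^aS_ju$. Then every nonempty $X$ has a slice of cost

$$\left(\frac14+\frac a{8h}\right)\omega m$$

on which $G$ has width at most $(3/4)^am$.

We use induction on $a$. For $a=0$ the claim follows from $\deg G\le m$. Let $a\ge1$ and $T=m/L$. Then $u\le T<m$ and

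$$TK^{-R}=m/B\ge B^{a-1}S_ju .$$

So, by the choice of $S_j$, Lemma 3 applies. At cost $\omega m/R+6m/K$ we obtain $G=\Phi(G_1,\dots,G_p)$, where

$$B^{a-1}S_ju<\|G_i\|\le T,\qquad \sum_i\|G_i\|\le m .$$

There are two cases.

1. *Some index set $I$ has $\sum_{i\in I}\|G_i\|\ge3m/4$.* Fix all $G_i$ with $i\notin I$. By the choice of $S_j$ this costs at most $\omega m/4$. We show that the remaining function can be fixed at cost $m/K$.

   If $\boxplus=\vee$, then by (b) it is a constant or a conjunction of functions of degree at most $T=m/K$, and F2 applies.

   If $\boxplus=\oplus$, then by (b) it is a $\vee$-formula in which each remaining $G_i$, possibly negated, is regarded as a single leaf. These leaves have degree at most $T$, and the formula has some mass $m'\le m$. If $m'\ge S_e^\vee T$, the result for $\vee$-formulas fixes it at cost $2^{-e}m'\le m/K$. Otherwise F1 fixes it at cost $m'<S_e^\vee T=m/K$.

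   Now $G$ is constant and so has width 0. By (2), the total cost is at most $(\frac14+\frac1{8h})\omega m$.

2. *Every index set $I$ has $\sum_{i\in I}\|G_i\|<3m/4$.* Apply the claim for $a-1$ to $G_1,\dots,G_p$ in turn. This costs at most $(\frac14+\frac{a-1}{8h})\omega m$. By (2), the use of Lemma 3 added at most $\omega m/(8h)$. On the final slice every $G_i$ has width at most $(3/4)^{a-1}\|G_i\|$. By (a), $G$ has width at most $(3/4)^am$.

This proves the claim. For $a=h$ it gives, at cost $3\omega m/8$, a slice on which $G$ has width at most $\omega m/8$. Fixing $G$ there brings the total cost to $\omega m/2$. Thus we can take

$$S_{j+1}=B^hS_j .$$

It remains to estimate these numbers. Each of $h,R,e$ is $O(j+1)$. For $\boxplus=\vee$ we have $\log B=O((j+1)^2)$, and summing $h\log B$ gives $\log S_j^\vee=O(j^4)$. For $\boxplus=\oplus$ we therefore have $\log B=O((j+1)^4)$, which gives $\log S_j^\oplus=O(j^6)$. □

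From now on $c=C^{-1/6}$.

**Theorem 5.** *Let $m\ge1$ be an integer. Every $\oplus$-formula $G$ with affine leaves and mass at most $m$ satisfies*

$$\kappa(G)\le2m\cdot2^{-c(\log m)^{1/6}} .$$

*In particular, this holds with $m=2l+1$ for every term of weight at most $l$ over $\mathcal K_1$.*

*Proof.* Add summands $0\times x_1$ until the mass is exactly $m$. Apply Lemma 4 with $u=1$ and with the largest integer $j$ such that $2^{Cj^6}\le m$. Then $j>c(\log m)^{1/6}-1$. For a term, use its normal form. □

### 3.3 Construction of hypotheses

The following lemma is the method of [9] in the form that we need.

**Lemma 6.** *Let $D\ge1$ and $M=\sum_{i\le D}\binom ki$. There is a deterministic algorithm which, given $k$ and $D$, predicts every $f:\{0,1\}^k\to\{0,1\}$ satisfying $\kappa(f)\le D$ with $M^2$ errors and step time $M^{O(1)}$. Its hypotheses are terms over $\mathcal K_1$ of size $M^{O(1)}$.*

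*Proof.* Let $\varphi(x)\in GF(2)^M$ list the values at $x$ of all monomials of degree at most $D$. It is nonzero because of the monomial 1. Polynomials of degree at most $D$ are exactly the linear functionals of $\varphi(x)$.

Define a descending chain of subspaces by $W_0=GF(2)^M$ and

$$W_i=\operatorname{span}\{\varphi(x):\ \varphi(x)\in W_{i-1},\ f(x)\equiv i \pmod 2\}.$$

Suppose that $W_{i+1}=W_i\ne0$ for some $i\ge1$. Let $X=\{x:\varphi(x)\in W_i\}$, which is nonempty. The points of $X$ with $f=0$ span $W_i$, and so do the points with $f=1$. Since $\kappa(f)\le D$, some polynomial of degree at most $D$ vanishes on one of these two classes but not on all of $X$. This is impossible, because as a linear functional it then vanishes on $W_i$. Hence the dimensions decrease strictly from $W_1$ until they reach 0, and $W_{M+1}=0$.

The algorithm keeps subspaces $V_1,\dots,V_M$, initially zero. Put $V_0=W_0$. On input $x$ it finds the largest $i$ with

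$$\varphi(x)\in V_0\cap V_1\cap\dots\cap V_i$$

and predicts $i\bmod2$. After an error it adds $\varphi(x)$ to the generators of $V_{i+1}$.

The inclusions $V_i\subseteq W_i$ are preserved. At an error we have $\varphi(x)\in W_i$ and $f(x)\equiv i+1$, so $\varphi(x)\in W_{i+1}$. In particular $i<M$. Every error raises the dimension of one subspace, so there are at most $M^2$ errors. Each step is carried out by Gaussian elimination.

The indicator $e_i$ of $\varphi(x)\in V_i$ is a product of at most $M$ factors $1\oplus P$, where $P$ runs through a basis of the functionals vanishing on $V_i$. The hypothesis is the term

$$e_1(1\oplus e_2(1\oplus\cdots e_{M-1}(1\oplus e_M)\cdots)),$$

which has size $M^{O(1)}$. □

The algorithm of Theorem 1 puts $m=2l+1$, finds the largest integer $j$ with $2^{Cj^6}\le m$, and runs Lemma 6 with $D=\lfloor m/2^j\rfloor$. By the proof of Theorem 5, the unknown term has $\kappa\le D$, and $D$ satisfies the stated bound. □

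**Corollary 7.** *Boolean formulas in $k$ variables with at most $k\cdot2^{(c/2)(\log k)^{1/6}}$ binary connectives can be predicted with number of errors and step time at most $2^{k/2^{\Omega((\log k)^{1/6})}}$.*

*Proof.* Let $l\ge k$ be the integer part of the stated bound. Then $D=O(k\cdot2^{-(c/2)(\log k)^{1/6}})$, and $\log M\le D\log(3k/D)$ for large $k$. □

## 4 Inference over several bits

Now let the modulus be $2^b$. Each variable is written in binary, so a term defines $b$ Boolean functions of $bk$ input bits.

The higher output bits depend on carries from the whole term, and Theorem 5 does not apply to them directly. However, once the parities of sufficiently small parts of the term are fixed, the whole term becomes a polynomial of low degree.

**Theorem 8.** *Let $b$ be fixed. There is a deterministic algorithm which, given $k$ and $l$, predicts any term of weight at most $l$ over $\mathcal K_b$ with number of errors and step time $k^{O(D)}$, where*

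$$D=l\cdot2^{-(c/2)(\log l)^{1/6}} .$$

*Its hypotheses are $b$-tuples of Boolean terms in the input bits.*

*Proof.* Let $t$ be the normal form of the term. It has at most $m=2l+1$ leaves. We regard these leaves as affine functions of the input bits with integer coefficients.

First we cut $t$ into small parts, in the manner of [4]. Call a node heavy if it has more than $\sqrt m$ leaves below it. The tree of heavy nodes has fewer than $\sqrt m$ leaves, and each of them is the root of a subformula with at most $2\sqrt m$ leaves. The heavy nodes with exactly one heavy child form fewer than $2\sqrt m$ chains.

Go along each chain and close a segment as soon as its side subformulas contain at least $\sqrt m$ leaves in total. Counting the unfinished segments as well, we get at most $3\sqrt m$ segments, each with at most $2\sqrt m$ side leaves. A segment computes a map $z\mapsto\alpha z+\beta$. Here $\alpha$ is the product of its side factors and $\beta$ is its value at $z=0$. Both are formulas with at most $2\sqrt m$ nonconstant leaves. Consequently

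$$t=\Psi(t_1,\dots,t_p),\qquad p\le7\sqrt m,$$

where $\Psi$ is an integer polynomial and each $t_i$ is a formula with at most $2\sqrt m$ nonconstant leaves. If there are no heavy nodes, this holds with $t_1=t$.

Let $X$ be a nonempty set of inputs. Modulo 2, each $t_i$ is a $\oplus$-formula with affine leaves and mass at most $\lfloor2\sqrt m\rfloor$. By Theorem 5 we can fix all the parities $\gamma_i=t_i\bmod2$ at total cost

$$28m\cdot2^{-(c/2)(\log m)^{1/6}} .$$

Expand $\Psi$ in powers of the differences $t_i-\gamma_i$. On the slice these differences are even, so a product of $b$ or more of them vanishes modulo $2^b$. Therefore, on the slice, $t$ is congruent to an integer polynomial $P$ of degree at most $2b\sqrt m$ in the input bits.

Reduce the coefficients of $P$ to nonnegative residues, and write $P$ as a sum of monomials with repetitions. By Lucas' theorem, bit $i$ of $P(x)$ equals $\binom{P(x)}{2^i}\bmod2$. This is the elementary symmetric polynomial of degree $2^i$ in those monomials, since each takes only the values 0 and 1. For $i<b$ it has degree at most $2^bb\sqrt m$ in the input bits. By F1, every output bit $f$ of $t$ satisfies

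$$\kappa(f)\le28m\cdot2^{-(c/2)(\log m)^{1/6}}+2^bb\sqrt m=O(D).$$

It remains to run one copy of the algorithm of Lemma 6, on $bk$ variables, for each output bit. □

## 5 Lower bounds

Theorem 5 shows that a function with large $\kappa$ has no short formula. Let $\mathrm{MAJ}_k(x)=1$ if more than half of the $k$ bits of $x$ are 1, and $\mathrm{MAJ}_k(x)=0$ otherwise.

**Theorem 9.** *Every formula for $\mathrm{MAJ}_k$ with connectives of arity at most two contains at least $k\cdot2^{\Omega((\log k)^{1/6})}$ non-affine connectives.*

*Proof.* It is known that majority has no annihilator of degree below $k/2$ [7]; we recall the argument. A nonzero polynomial $P$ of degree $d$ equals 1 at the characteristic vector of any inclusion-minimal monomial of $P$. This point has at most $d$ ones. By complementing the variables, $P$ also equals 1 at a point with at least $k-d$ ones. If $d<k/2$, majority differs at these two points. Taking $X=\{0,1\}^k$, we get $\kappa(\mathrm{MAJ}_k)\ge k/2$.

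Let the formula have $l$ non-affine connectives, and put $m=2l+1$. Theorem 5 gives

$$m\ge\frac k4\cdot2^{c(\log m)^{1/6}} .$$

In particular $m\ge k/4$. Substituting this into the exponent proves the theorem. □

It is natural to ask whether Theorem 5 holds with the bound $m^{1-\varepsilon}$ for some $\varepsilon>0$. It does not, even without the connective $\oplus$.

**Theorem 10.** *For infinitely many $m$ there is a formula $H$ over $\wedge,\vee,\neg$ with $m$ leaves such that $\kappa(H)\ge m\cdot2^{-3\sqrt{\log m}}$.*

*Proof.* For a point $x$ and a set $Z$ not containing it, write $x\to_dZ$ if every polynomial of degree less than $d$ that vanishes on $Z$ also vanishes at $x$. By linear algebra, this means that there is $Z'\subseteq Z$ such that every polynomial of degree less than $d$ sums to zero over $Z'\cup\{x\}$.

We need a *product rule*. Let $x$ consist of blocks, and suppose that $y_i\to_dZ_i$ for $q$ of its blocks $y_i$. Then $x\to_{qd}Z$, where $Z$ consists of the points obtained by replacing a nonempty collection of these blocks by members of their sets $Z_i$. Indeed, a monomial of degree less than $qd$ has degree less than $d$ in one of the $q$ blocks. It therefore sums to zero over the product of the sets $Z_i'\cup\{y_i\}$, with the other blocks held fixed.

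Call $H$ *$(d_0,d_1)$-resistant* if there are nonempty sets $Y_0\subseteq H^{-1}(0)$ and $Y_1\subseteq H^{-1}(1)$ such that

$$y\to_{d_0}Y_1\ \text{ for all } y\in Y_0,\qquad y\to_{d_1}Y_0\ \text{ for all } y\in Y_1 .$$

Then $\kappa(H)\ge\min(d_0,d_1)$, because a polynomial of smaller degree that vanishes on one of the two sets vanishes on all of $Y_0\cup Y_1$.

The conjunction of $q$ variables is $(1,q)$-resistant, with $Y_0\cup Y_1$ the whole cube. We show that if $H$ is $(d,qd)$-resistant, then

$$H^*=\bigwedge_{i=1}^{2q}\bigl(\neg H(y_i)\vee H(y_i')\bigr),$$

with disjoint blocks of variables, is $(qd,q^2d)$-resistant.

Let $X$ consist of the points whose blocks all lie in $Y_0\cup Y_1$ and which have $H(y_i)=0$ for at most $q$ indices $i$. Split $X$ into $Y_0^*$ and $Y_1^*$ according to the value of $H^*$. Both parts are nonempty. The *state* of an index $i$ is the pair of bits $H(y_i),H(y_i')$. Thus $H^*=0$ exactly when some index has state 10.

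A point $x\in Y_1^*$ has at least $q$ indices in state 11. Apply the product rule to $q$ of their blocks $y_i'$, using $y_i'\to_{qd}Y_0$. All resulting points lie in $Y_0^*$, so $x\to_{q^2d}Y_0^*$.

For the other direction, let $P$ have degree less than $qd$ and vanish on $Y_1^*$. Give the states $10,00,01,11$ the ranks $3,2,1,0$. We prove that $P$ vanishes on $X$ by induction on the sum of the ranks. Let $x\in Y_0^*$.

1. *Fewer than $q$ indices have $H(y_i)=0$.* Choose an index in state 10 and use $y_i\to_{qd}Y_0$. This changes its state to 00.
2. *Exactly $q$ indices have $H(y_i)=0$.* For those in state 00 use $y_i'\to_dY_1$. For those in state 01 use $y_i\to_dY_1$. Apply the product rule to these $q$ blocks.

In both cases $x\to_{qd}Z$, where all points of $Z$ lie in $X$ and have a smaller sum of ranks. Hence $P(x)=0$, and $H^*$ is resistant as claimed.

After $h$ steps the formula has $m=q(4q)^h$ leaves and $\kappa\ge q^h$. For $q=2^h$ this gives

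$$m=2^{h^2+3h},\qquad \kappa\ge m\cdot2^{-3h}\ge m\cdot2^{-3\sqrt{\log m}} .\qquad\square$$

Thus the bound of Theorem 5 has the right form: the exponent $1/6$ cannot be raised above $1/2$. Theorem 10 limits the degree used by our algorithm and is not a lower bound for all learning algorithms.

The saving grows slowly, so the results are asymptotic and we make no claim about practical running times. The proofs do not cover other moduli, division or square roots, or Boolean signatures with arbitrary connectives of higher arity.
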